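\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\left( #1 \right)}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short security proof for the two-universal hashing QKD protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Ostrev's theorem on the security and robustness of the two-universal hashing QKD protocol. The setting is the original one: perfect devices, authenticated classical communication, and an arbitrary input state chosen by the adversary. The protocol enters the proof through a single calculation, that of its outcome probabilities on a Bell state. Positivity of the measurement operators then controls superpositions of Bell states, so that the stabilizer formalism and the coherent simulation of the protocol are no longer needed. The bounds also improve: the security parameter is halved, and the error term in the acceptance probability is linear in the collision bound instead of proportional to its square root.
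\end{abstract}

\section{Introduction}

\subsection{Motivation}

Most quantum key distribution (QKD) protocols estimate errors by disclosing a random sample of measurement outcomes. The two-universal hashing protocol of Ostrev \cite{ostrev} does not sample. Alice and Bob receive $n$ qubits each, compare a $k$ bit hash in each of two conjugate bases, and look for patterns of at most $r$ bit flips and at most $r$ phase flips that explain the differences. If they find them, they output $n-2k$ bits of key.

Let $h$ be the binary entropy, and suppose that $2r \leq n$ and $2nh(r/n)<2k<n$. The main result of that work, \cite[Theorem 2]{ostrev}, says that with perfect devices and an authenticated classical channel the protocol is $2^{-k/2+nh(r/n)/2+5/2}$ secure. It also estimates the probability of acceptance on every input. As a consequence, at a fixed error rate and security level, the key rate is within $O(1/n)$ of its limit.

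The reason to expect security is simple: a wrong error pattern rarely has the right hash. The difficulty is that the adversary, Eve, can supply a superposition of error patterns that is entangled with her own system. To deal with this, \cite{ostrev} purifies the choice of hash function, writes the protocol as a product of isometries, replaces two of them by ideal isometries and simulators, and evaluates the resulting map in the stabilizer formalism. Can the theorem be obtained directly from the behaviour of the protocol on one error pattern at a time?

\subsection{Contributions}

The present paper shows that it can. The security proof has three steps.
\begin{enumerate}
\item On a Bell state, Alice's outcomes are uniform, and Bob's differ from hers by linear functions of the error pattern. This follows from one character sum.
\item Fix the hash functions, and delete from the input those Bell states that would be accepted with a wrong error pattern. An accepting transcript can then come from at most one of the remaining Bell states. A positive operator annihilates every vector on which its expectation is zero, so there is no interference between Bell states, and the key is exactly ideal.
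\item By a union bound, the deleted part is small on average over the hash functions.
\end{enumerate}
The same property of positive operators gives the acceptance probability.

Under the assumptions stated above, this proves $2^{-k/2+nh(r/n)/2+3/2}$ security. It determines the acceptance probability up to a one-sided error of $2^{-k+nh(r/n)}$, where \cite{ostrev} has a two-sided error of $2^{-k/2+nh(r/n)/2+3/2}$. The protocol and the security criterion are unchanged, and no result of \cite{ostrev} is assumed.

\subsection{Related work}

Two-universal hashing is due to Carter and Wegman \cite{carter}. Bennett, DiVincenzo, Smolin and Wootters \cite{bdsw} used random parities to identify Bell states. Lo and Chau \cite{lochau} applied this to inputs prepared by an adversary, and observed that the probability of passing the test is unaffected by a prior measurement in the Bell basis. Proposition \ref{prop:robustness} below is an instance of their observation. Tests of this kind were studied further under the name of purity testing \cite{barnum}. The connection between QKD and CSS codes, on which the protocol is based, comes from Shor and Preskill \cite{shorpreskill}.

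The idea of projecting the input on a good subspace that depends on the public randomness is taken from the work of Bouman and Fehr on sampling \cite{bouman}. There, as here, the cost is the square root of a classical failure probability. The trace norm estimate used in this step is a form of the gentle measurement lemma \cite{winter}.

The closest work is \cite{ostrev} itself. Lemmas \ref{lemma:decoding} and \ref{lemma:ball} below condense its classical estimates, and equation \eqref{eq:eve} is the counterpart of the formula that \cite[Proposition 6]{ostrev} derives for an idealized protocol. A later preprint on the protocol \cite{rigas} retains the real, ideal and simulator isometries of \cite{ostrev}. What the present paper adds is the second step above, which derives exact security of the actual protocol on the good subspace from outcome probabilities alone.

\subsection{Structure of the paper}

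Section \ref{sec:preliminaries} fixes the definitions and proves two classical estimates. Section \ref{sec:protocol} describes the protocol and proves the theorem. Section \ref{sec:comparison} compares the proof and its bounds with earlier ones, and Section \ref{sec:conclusion} discusses what remains open.

\section{Preliminaries}\label{sec:preliminaries}

Subsection \ref{subsec:security} gives the security criterion, subsection \ref{subsec:bell} lists the textbook facts that are used, and subsection \ref{subsec:hash} bounds the probability of a decoding error. Strings are column vectors over the field $\F_2$, and $\ind{\cdot}$ is the indicator of a condition.

\subsection{Security of quantum key distribution}\label{subsec:security}

Eve prepares a state $\rho_{ABE}$, gives $A$ to Alice and $B$ to Bob, and keeps $E$. She then reads all classical messages, but cannot alter or block them. A protocol is therefore a channel $\mathcal{E}$, that is, a completely positive trace preserving map, from $AB$ to three classical registers. Registers $W_A,W_B$ hold the two keys, or $\bot\bot$ after an abort, and register $C$ holds the transcript. Identity maps on other registers are left implicit.

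Let $\mathcal{R}$ be the channel that reads $W_AW_B$, keeps the value $\bot\bot$, and overwrites any other value with two copies of a fresh uniformly random key.

\begin{definition}\label{def:security}
The protocol $\mathcal{E}$ is $\epsilon$ secure if every state $\rho_{ABE}$ satisfies
\begin{equation}
\tfrac12 \left\| \mathcal{E}(\rho_{ABE}) - \mathcal{R}\mathcal{E}(\rho_{ABE}) \right\|_1 \leq \epsilon .
\end{equation}
\end{definition}

This is the usual composable criterion \cite{renner}, and $\mathcal{R}\mathcal{E}(\rho_{ABE})$ is exactly the ideal state of \cite[Definition 1]{ostrev}.

\subsection{Measurements and the Bell basis}\label{subsec:bell}

The Bell basis of $n$ pairs of qubits is the orthonormal basis
\begin{equation}\label{eq:bell}
\ket{\psi_{\alpha\beta}} = 2^{-n/2} \sum_{z \in \F_2^n} (-1)^{\beta \cdot z} \ket{z, z+\alpha}_{AB}, \qquad \alpha,\beta \in \F_2^n .
\end{equation}
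The string $\alpha$ marks the bit flips and the string $\beta$ marks the phase flips.

The following facts are standard \cite{nielsen}. A channel does not increase the trace norm of a Hermitian operator, and the trace norm of $\ketbra{a}{b}$ is $\|a\|\,\|b\|$. A procedure on $AB$ with a classical outcome is described by one operator $T$ per outcome, with $0 \leq T \leq I$; the outcome leaves Eve with the sub-normalized state $\Tr_{AB}(T\rho_{ABE})$, whose trace is the probability of that outcome. Finally, for $T \geq 0$,
\begin{equation}\label{eq:positivity}
\bra{\psi} T \ket{\psi} = 0 \quad \Longrightarrow \quad T\ket{\psi} = 0 \ \text{ and } \ \bra{\psi} T = 0,
\end{equation}
because $\bra{\psi} T \ket{\psi}$ is the squared norm of $T^{1/2}\ket{\psi}$.

\subsection{Recovering an error pattern from its hash}\label{subsec:hash}

Take integers $n \geq k \geq 1$ and $r \geq 0$. Let $S \subseteq \F_2^n$ be the set of strings of Hamming weight at most $r$, listed in a fixed order, and define the collision bound
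\begin{equation}\label{eq:eta}
\eta = 2^{-k} |S| .
\end{equation}
For $N \in \F_2^{k \times n}$ and $u \in \F_2^k$, let $g(N,u)$ be the first $s \in S$ with $Ns=u$, or $\bot$ if there is none.

\begin{lemma}\label{lemma:decoding}
Let $N$ consist of $k$ specified rows of a uniformly random invertible $L \in \F_2^{n \times n}$. For every $\alpha \in \F_2^n$, the probability that $g(N,N\alpha) \notin \{\alpha,\bot\}$ is at most $\eta$.
\end{lemma}

\begin{proof}
Invertible matrices act transitively on non-zero vectors. Hence, for $y \neq 0$, the vector $Ly$ is uniform among non-zero vectors, and $\Pr(Ny=0) = (2^{n-k}-1)/(2^n-1) \leq 2^{-k}$. The event in the lemma requires $N(s+\alpha)=0$ for some $s \in S \setminus \{\alpha\}$. Take a union bound over $s$.
\end{proof}

\begin{lemma}\label{lemma:ball}
If $2r \leq n$, then $|S| \leq 2^{nh(r/n)}$.
\end{lemma}

\begin{proof}
Draw $n$ independent bits, each equal to $1$ with probability $p = r/n \leq 1/2$. Every string in $S$ occurs with probability at least $p^r(1-p)^{n-r} = 2^{-nh(p)}$, where $0^0=1$.
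\end{proof}

\section{The protocol and its security}\label{sec:protocol}

For $2k<n$, the protocol $\pi(n,k,r)$ of \cite{ostrev} runs as follows.
\begin{enumerate}
\item Alice and Bob confirm that each has received $n$ qubits.
\item They then choose, in public, a uniformly random invertible $L \in \F_2^{n \times n}$ and set $M = (L^{-1})^T$. The rows of $L$ are split into consecutive blocks $L_1,L_2,L_3$ of sizes $k,k,n-2k$, and the rows of $M$ likewise into $M_1,M_2,M_3$.
\item Each applies the isometry $\ket{z} \mapsto \ket{z,L_1z}$. They measure the $k$ new qubits in the computational basis, with results $u_A,u_B$, and the $n$ original qubits in the Hadamard basis, with results $x_A,x_B$.
\item Alice computes $v_A = M_2x_A$ and $w_A = M_3x_A$, and Bob computes $v_B = M_2x_B$ and $w_B=M_3x_B$. All qubits and the strings $x_A,x_B$ are discarded out of Eve's reach.
\item They publish $c=(u_A,u_B,v_A,v_B)$ and decode $s = g(L_1,u_A+u_B)$ and $t = g(M_2,v_A+v_B)$.
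\item They abort if $s=\bot$ or $t=\bot$. Otherwise they accept, with key $w_A$ for Alice and key $w_B+M_3t$ for Bob.
\end{enumerate}
The transcript is $(L,c)$. It determines $s$, $t$ and the decision to accept. Write
\begin{equation}
\Pi_{n,r} = \sum_{\alpha,\beta \in S} \ketbra{\psi_{\alpha\beta}}{\psi_{\alpha\beta}} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $k \geq 1$, $n>2k$ and $r \geq 0$ be integers, and let $\eta$ be given by \eqref{eq:eta}. Then $\pi(n,k,r)$ is $2\sqrt{2\eta}$ secure, and on every input $\rho_{AB}$,
\begin{equation}\label{eq:robustness}
0 \leq \Pr(\mathrm{accept}) - \Tr(\Pi_{n,r}\rho_{AB}\Pi_{n,r}) \leq \eta .
\end{equation}
\end{theorem}

\begin{corollary}[{\cite[Theorem 2]{ostrev}}]\label{cor:original}
If $2r \leq n$ and $2nh(r/n)<2k<n$, then $\pi(n,k,r)$ is $2^{-k/2+nh(r/n)/2+5/2}$ secure, and its acceptance probability on any input $\rho_{AB}$ differs from $\Tr(\Pi_{n,r}\rho_{AB}\Pi_{n,r})$ by at most $2^{-k/2+nh(r/n)/2+3/2}$.
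\end{corollary}

\begin{proof}
Lemma \ref{lemma:ball} gives $\eta \leq 2^{-k+nh(r/n)} < 1$. Hence $\eta \leq 2\sqrt{2\eta} \leq 2^{-k/2+nh(r/n)/2+3/2}$.
\end{proof}

The condition $2r \leq n$ is not written in the statement of \cite[Theorem 2]{ostrev}. It is implicit there, being a hypothesis of the estimate \cite[Corollary 1]{ostrev} used in the proof, and it cannot be omitted.\footnote{Take $r=n$, $k \geq 8$, and input $\ket{\psi_{0\beta}}$ with $\beta$ uniformly random. The protocol always accepts. By Proposition \ref{prop:bell}, the keys differ by $M_3\beta+M_3t$, which is uniform because $t$ depends only on $L$ and $M_2\beta$. So the keys disagree with probability at least $1/2$, although $h(r/n)=0$ and $2^{-k/2+5/2}<1/2$.}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal{E}_L$ be the channel obtained by running the protocol with a fixed matrix $L$, which is still recorded in the transcript. Since $L$ is chosen independently of the input, the whole protocol is the average $\mathcal{E} = \E_L\, \mathcal{E}_L$.

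The first step is to find the outcome probabilities on a Bell state.

\begin{proposition}\label{prop:bell}
Fix $L$. On input $\ket{\psi_{\alpha\beta}}$, the triple $(u_A,v_A,w_A)$ is uniform on $\F_2^n$, and with certainty
\begin{equation}\label{eq:differences}
u_A+u_B = L_1\alpha, \qquad v_A+v_B = M_2\beta, \qquad w_A+w_B = M_3\beta .
\end{equation}
\end{proposition}

\begin{proof}
Put $d = x_A+x_B+\beta$. By \eqref{eq:bell}, the outcome $(u_A,u_B,x_A,x_B)$ of step 3 has amplitude
\begin{equation}
2^{-3n/2}\, (-1)^{x_B \cdot \alpha}\, \ind{u_A+u_B = L_1\alpha} \sum_{z : L_1z = u_A} (-1)^{d \cdot z} .
\end{equation}
Since $L^{-1} = M^T$, the sum runs over $z = M_1^Tu_A + M_2^Ty_2 + M_3^Ty_3$ with $y_2 \in \F_2^k$ and $y_3 \in \F_2^{n-2k}$. It therefore equals $\pm 2^{n-k}$ if $M_2d=0$ and $M_3d=0$, and vanishes otherwise. So the outcome is uniform among those that satisfy \eqref{eq:differences}. Every pair $(u_A,x_A)$ occurs in exactly $2^k$ of them. Hence this pair is uniform, and so is $(u_A,M_2x_A,M_3x_A)$.
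\end{proof}

In particular, for fixed $L$ and input $\ket{\psi_{\alpha\beta}}$, the decoded values are deterministic:
\begin{equation}\label{eq:decoded}
s = g(L_1,L_1\alpha), \qquad t = g(M_2,M_2\beta) .
\end{equation}
Say that $(\alpha,\beta)$ \emph{fools} $L$ if neither value is $\bot$ and $(s,t) \neq (\alpha,\beta)$. Each of $L$ and $M$ is a uniformly random invertible matrix, so Lemma \ref{lemma:decoding} and a union bound give, for all $\alpha,\beta$,
\begin{equation}\label{eq:fools}
\Pr_L\big( (\alpha,\beta) \text{ fools } L \big) \leq 2\eta .
\end{equation}

The second step shows that the key is ideal on every superposition of Bell states that do not fool $L$, however it is entangled with Eve.

\begin{proposition}\label{prop:exact}
Fix $L$, and let
\begin{equation}\label{eq:expansion}
\ket{\phi} = \sum_{\alpha,\beta} \ket{\psi_{\alpha\beta}}_{AB} \ket{\gamma_{\alpha\beta}}_E
\end{equation}
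be a vector of any norm such that $\ket{\gamma_{\alpha\beta}}=0$ whenever $(\alpha,\beta)$ fools $L$. Then $\mathcal{E}_L(\ketbra{\phi}{\phi}) = \mathcal{R}\mathcal{E}_L(\ketbra{\phi}{\phi})$.
\end{proposition}

\begin{proof}
The channel $\mathcal{R}$ does nothing after an abort. So take an accepting $c$, with decoded values $s,t$, and take any two keys $a,b$. Let $T$ be the operator of the outcome ``$c$ is published, Alice's key is $a$ and Bob's key is $b$''.

Consider a non-zero term of \eqref{eq:expansion} with $(\alpha,\beta) \neq (s,t)$. The input $\ket{\psi_{\alpha\beta}}$ never produces $c$, since otherwise $(\alpha,\beta)$ would fool $L$. Thus $\bra{\psi_{\alpha\beta}} T \ket{\psi_{\alpha\beta}}=0$, and by \eqref{eq:positivity} the operator $T$ annihilates this term from either side. Only the term with index $(s,t)$ remains in Eve's state:
\begin{equation}\label{eq:eve}
\Tr_{AB}\big( T \ketbra{\phi}{\phi} \big) = \bra{\psi_{st}} T \ket{\psi_{st}} \, \ketbra{\gamma_{st}}{\gamma_{st}} = 2^{-n}\, \ind{a=b}\, \ketbra{\gamma_{st}}{\gamma_{st}} .
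\end{equation}
For the last equality, apply Proposition \ref{prop:bell} to $\ket{\psi_{st}}$. Alice obtains her part of $c$ and the key $a$ with probability $2^{-n}$. Bob then obtains his part of $c$, by the definition of $s$ and $t$, and his key is $w_B+M_3t=a$.

By \eqref{eq:eve}, for each accepting $c$ the two keys are already equal, uniform and independent of $E$. Hence $\mathcal{R}$ leaves the output unchanged.
\end{proof}

The third step accounts for the remaining Bell states.

\begin{proposition}\label{prop:security}
The protocol $\pi(n,k,r)$ is $2\sqrt{2\eta}$ secure.
\end{proposition}

\begin{proof}
Giving Eve a purifying system cannot decrease the distance in Definition \ref{def:security}, so let the input be a unit vector $\ket{\phi}$, expanded as in \eqref{eq:expansion} with arbitrary $\ket{\gamma_{\alpha\beta}}$. For each $L$, write $\ket{\phi} = \ket{\phi_L} + \ket{\chi_L}$, where $\ket{\chi_L}$ is the sum of the terms that fool $L$. By \eqref{eq:fools},
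\begin{equation}\label{eq:weight}
\E_L \|\chi_L\|^2 = \sum_{\alpha,\beta} \|\gamma_{\alpha\beta}\|^2 \Pr_L\big( (\alpha,\beta) \text{ fools } L \big) \leq 2\eta .
\end{equation}
Since $\|\phi_L\| \leq 1$, the Hermitian operator
\begin{equation}
D_L = \ketbra{\phi}{\phi} - \ketbra{\phi_L}{\phi_L} = \ketbra{\chi_L}{\phi} + \ketbra{\phi_L}{\chi_L}
\end{equation}
has trace norm at most $2\|\chi_L\|$. The channels $\mathcal{E}_L$ and $\mathcal{R}\mathcal{E}_L$ agree on $\ketbra{\phi_L}{\phi_L}$ by Proposition \ref{prop:exact}, so
\begin{equation}
\tfrac12 \big\| (\mathcal{E}_L - \mathcal{R}\mathcal{E}_L)(\ketbra{\phi}{\phi}) \big\|_1 = \tfrac12 \big\| \mathcal{E}_L(D_L) - \mathcal{R}\mathcal{E}_L(D_L) \big\|_1 \leq \|D_L\|_1 \leq 2\|\chi_L\| .
\end{equation}
Average over $L$. The triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:weight} bound the distance in Definition \ref{def:security} by $2\,\E_L\|\chi_L\| \leq 2\sqrt{2\eta}$.
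\end{proof}

It remains to estimate the probability of acceptance.

\begin{proposition}\label{prop:robustness}
Inequality \eqref{eq:robustness} holds for every input $\rho_{AB}$.
\end{proposition}

\begin{proof}
For fixed $L$, let $T_L$ be the operator of the outcome ``accept''. By \eqref{eq:decoded}, each Bell state is rejected with certainty or accepted with certainty. By \eqref{eq:positivity}, it is annihilated by $T_L$ or by $I-T_L$. So $T_L$ is diagonal in the Bell basis, and
\begin{equation}
\Pr(\mathrm{accept}) = \sum_{\alpha,\beta} q_{\alpha\beta} \bra{\psi_{\alpha\beta}} \rho_{AB} \ket{\psi_{\alpha\beta}} ,
\end{equation}
where $q_{\alpha\beta}$ is the probability over $L$ that neither value in \eqref{eq:decoded} is $\bot$. If $\alpha,\beta \in S$, then $q_{\alpha\beta}=1$; these terms sum to $\Tr(\Pi_{n,r}\rho_{AB}\Pi_{n,r})$. If $\alpha \notin S$, then acceptance requires $s \notin \{\alpha,\bot\}$, so $q_{\alpha\beta} \leq \eta$ by Lemma \ref{lemma:decoding}. The case $\beta \notin S$ is the same. The other terms therefore sum to a number in $[0,\eta]$.
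\end{proof}

Propositions \ref{prop:security} and \ref{prop:robustness} together are Theorem \ref{thm:main}.

\section{Comparison with previous work}\label{sec:comparison}

Subsection \ref{subsec:arguments} identifies the parts of earlier arguments that have become unnecessary, and subsection \ref{subsec:parameters} records the effect on the parameters.

\subsection{The arguments}\label{subsec:arguments}

The proof in \cite{ostrev} keeps the input fixed and approximates the protocol by a second one, which measures the error pattern. The proof above keeps the protocol fixed and approximates the input. The resulting savings are the following, with numbers in brackets referring to \cite{ostrev}.
\begin{enumerate}
\item There is no second protocol to construct and to compare with the first. This removes the purification of $L$, the seven isometries, the two operator inequalities, the commutation argument and the hybrid argument [Propositions 1--5].
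\item The joint state of all registers is never computed. Implication \eqref{eq:positivity} reduces Eve's state to one probability, supplied by Proposition \ref{prop:bell}. This replaces the stabilizer formalism [Lemmas 3--7] and the evaluation of the ideal map [Proposition 6].
\item The output is compared directly with the ideal state in the definition of security, so no conversion between two kinds of ideal state is needed [Lemma 2].
\item Transitivity on non-zero vectors replaces the counting of full rank matrices [Lemmas 9, 10 and 12].
\end{enumerate}

The standard general methods also involve an extra stage. Arguments by entanglement purification \cite{lochau,shorpreskill} or by complementarity \cite{koashi} first analyze an auxiliary task, producing EPR pairs or predicting a conjugate measurement, and then translate success at that task into security of the key. The method of \cite{bouman} follows the projection with a min-entropy bound and the privacy amplification theorem. Here, equation \eqref{eq:eve} gives correctness and secrecy together, with the whole transcript already included.

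\subsection{The parameters}\label{subsec:parameters}

Let $2r \leq n$ and $0<\epsilon<1$. By Theorem \ref{thm:main} and Lemma \ref{lemma:ball}, the choice
\begin{equation}
k = \lceil nh(r/n) + 2\log_2(1/\epsilon) + 3 \rceil
\end{equation}
gives an $\epsilon$ secure protocol, provided that $2k<n$. The corresponding constant in \cite{ostrev} is $5$, so the key becomes four bits longer. With this $k$, the error in \eqref{eq:robustness} is at most $\epsilon^2/8$. Inputs supported on the range of $\Pi_{n,r}$ are accepted with probability exactly one.

\section{Conclusion and open problems}\label{sec:conclusion}

With perfect devices, the security and robustness of the two-universal hashing protocol follow from its outcome probabilities on Bell states, the positivity of measurement operators, and a union bound. The present paper does not solve the open problems posed in \cite{ostrev}, but the proof bears on two of them.

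The first is efficient decoding. The distribution of $L$ enters only through the bounds on $\Pr(L_1y=0)$ and $\Pr(M_2y=0)$ for $y \neq 0$. For security, $g$ may be any function that returns either $\bot$ or an element of $S$ with the given hash; the exhaustive search is used only for the lower bound in \eqref{eq:robustness}. It would thus be enough to find an ensemble with comparable collision bounds and a fast decoder that usually succeeds on the honest noise.

The second is imperfect devices. Implication \eqref{eq:positivity} uses probabilities that are exactly zero, and noise in the devices will in general make them positive. Is there an equally short argument that tolerates a constant rate of such noise?

\end{document}
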